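\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Single-Exponential Algorithm for Approximate Integer Cone Optimization and Additive-One Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether a target is a sum of integer points of a $d$-dimensional polytope takes time doubly exponential in $d$ under the Exponential Time Hypothesis (ETH). We show that one exponential disappears if the sum may miss the target by an $\varepsilon$-fraction of the size of a single generator, however many generators are summed. Our deterministic algorithm runs in time
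\[
(d/\varepsilon)^{O(d)}\cdot|I|^{O(1)},
\]
where $|I|$ is the binary input length. It allows convex costs and arbitrarily many generator types, and its output costs no more than the exact optimum. The exponents of both $d$ and $1/\varepsilon$ are optimal up to constant factors under the ETH.

As a consequence, high-multiplicity bin packing with $d$ item types can be solved with $\OPT+1$ bins in time $2^{O(d\log d)}|I|^{O(1)}$. The algorithm of Jansen and Solis-Oba needs doubly exponential time for this guarantee. The same bound holds for vector bin packing with any number of resources, where we prove it ETH-tight, and for cutting stock with any number of stock lengths.
\end{abstract}

\noindent\textbf{Keywords.} Integer cones, fixed-parameter tractability, additive approximation, bin packing.

\section{Introduction}

In a high-multiplicity packing or scheduling problem, a solution is a multiset of local configurations whose sum meets a global demand. The \emph{Cone and Polytope Intersection} problem isolates this structure. Given a polytope $P\subseteq\R^d$ and a polyhedron $Q\subseteq\R^d$, it asks whether some sum of points of $P\cap\Z^d$, with repetitions allowed, lies in $Q$. Bin packing with $d$ item types is the case of a knapsack polytope.

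The exact problem is now well understood. Eisenbrand and Shmonin~\cite{ES06} showed that $2^d$ distinct points suffice, and Goemans and Rothvoss~\cite{GR20} gave a polynomial algorithm for each fixed $d$. Koana and Kumabe~\cite{KK26} proved that bin packing is fixed-parameter tractable in $d$. Jansen, Ohnesorge, and Schumacher~\cite{JOS26} solved the general problem, with convex costs, in time $2^{2^{O(d)}}|I|^{O(1)}$. The double exponential is necessary under the ETH, even for bin packing~\cite{KLM24,JOP26a}.

The hard instances depend on hitting the target exactly. It is therefore natural to ask what the smallest concession buys, which in bin packing is one additional bin. This guarantee is still NP-hard to achieve for unrestricted $d$~\cite{OAI26}. Jansen and Solis-Oba~\cite{JS11} achieved it in time $2^{2^{O(d)}}|I|^{O(1)}$, which is no faster than the current exact algorithm. Very recently, Jansen, Ohnesorge, and Pirotton~\cite{JOP26b} proved that some packing into $\OPT+1$ bins uses only $O(d)$ distinct configurations. Guessing the residue classes of these configurations in the formulation of~\cite{KK26} gives running time $2^{O(d^2\log d)}|I|^{O(1)}$, the best bound we can derive from earlier work. Their support theorem is specific to knapsack polytopes. Moreover, guessing $\Omega(d)$ configurations among $2^{\Omega(d)}$ candidates always costs $2^{\Omega(d^2)}$.

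We give an algorithm that does not guess the support and applies to general integer cones. We use the generators and costs of~\cite{JOS26}. For each type $t\in[\tau]$ there is a rational polytope $P^{(t)}\subseteq\R^{d+k}$. A \emph{generator} $g$ consists of a type $t$ and a point $(x,u)\in P^{(t)}\cap(\Z^d\times\R^k)$. Its \emph{cost} is $f(g)=f^{(t)}(x)$, where $f^{(t)}$ is a densely encoded rational polynomial that is convex on the projection of $P^{(t)}$ to $\R^d$. Its \emph{position} is $\varphi(g)=\varphi^{(t)}(x,u)$, where $\varphi^{(t)}$ is a rational affine map to $\R^m$. The position records what the generator contributes to the $m$ quantities that are constrained globally. We scale these quantities so that
\[
\varphi(g)\in[-1,1]^m\qquad\text{for every generator }g .
\]
A \emph{representation} $\lambda$ assigns nonnegative integer multiplicities to finitely many generators. Write $f(\lambda)=\sum_g\lambda_gf(g)$, $\varphi(\lambda)=\sum_g\lambda_g\varphi(g)$, and $|\lambda|=\sum_g\lambda_g$. Given a rational polyhedron $Q\subseteq\R^m$ and an integer $N_{\max}$ in binary, the problem is
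\begin{equation}\label{eq:main}\tag{$\star$}
\OPT=\min\{f(\lambda):\ \varphi(\lambda)\in Q,\ |\lambda|\le N_{\max}\}.
\end{equation}
Cone and Polytope Intersection has $\tau=1$, $k=0$, and $m=d$.

An \emph{$\varepsilon$-solution} is a representation $\lambda$ with $|\lambda|\le N_{\max}$ and $f(\lambda)\le\OPT$ such that $\varphi(\lambda)$ is within $\ell_\infty$-distance $\varepsilon$ of $Q$. Each of its generators is exactly feasible, and the permitted error does not grow with $|\lambda|$.

\begin{theorem}\label{thm:main}
For rational $\varepsilon\in(0,1/2]$, there is a deterministic algorithm with running time
\[
(m/\varepsilon)^{O(m)}\cdot d^{O(d)}\cdot|I|^{O(1)}
\]
that either correctly reports that~\eqref{eq:main} is infeasible or returns an $\varepsilon$-solution with $O(m\log(m/\varepsilon))$ distinct generators.
\end{theorem}

The numbers $\tau$ and $k$ and the number of inequalities affect only the polynomial factor. The main consequence is the following.

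\begin{theorem}\label{thm:packing}
For high-multiplicity vector bin packing with $d$ item types and any number of resources, a packing into at most $\OPT+1$ bins can be computed deterministically in time $2^{O(d\log d)}|I|^{O(1)}$. In particular, this holds for bin packing.
\end{theorem}

Both theorems are optimal up to the constants in the exponents.

\begin{theorem}\label{thm:lower}
Fix an integer $c\ge1$. Unless the ETH fails, none of the following is possible.
\begin{enumerate}
\item The guarantee of Theorem~\ref{thm:main} in time $2^{o(d\log d)}|I|^{O(1)}$ for Cone and Polytope Intersection with $\varepsilon=1/2$.
\item The guarantee of Theorem~\ref{thm:main} in time $F(m)(1/\varepsilon)^{o(m)}|I|^{O(1)}$ for explicitly listed generators and a computable function $F$.
\item Vector bin packing with $\OPT+c$ bins in time $2^{o(d\log d)}|I|^{O(1)}$.
\item Bin packing with $\OPT+c$ bins in time $2^{o(d)}|I|^{O(1)}$.
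\end{enumerate}
\end{theorem}

For bin packing with a single resource, a factor $\log d$ in the exponent remains open. Table~\ref{tab:results} lists the applications, which are derived in Section~\ref{sec:packing} and Appendix~\ref{app:applications}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.34\linewidth}p{0.33\linewidth}p{0.27\linewidth}@{}}
\toprule
Application & Known Algorithms & This Paper\\
\midrule
Cone and Polytope Intersection, error $\varepsilon$ & $2^{2^{O(d)}}$, exact~\cite{JOS26} & $(d/\varepsilon)^{O(d)}$\\
Bin packing, $\OPT+1$ & $2^{2^{O(d)}}$~\cite{JS11};\newline $2^{O(d^2\log d)}$ via~\cite{JOP26b,KK26} & $2^{O(d\log d)}$\\
Vector bin packing, $\OPT+1$ & $2^{2^{O(d)}}$, exact~\cite{JOS26} & $2^{O(d\log d)}$, tight\\
Cutting stock with $\tau$ stock lengths, one extra roll & $2^{\tau\log(\tau+1)2^{O(d)}}$, exact~\cite{JOS26} & $2^{O(d\log d)}$\\
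Huge $n$-fold programs, $r$ linking rows, error $\varepsilon$ & $2^{\tau\log(\tau+1)2^{O(d)}}$, exact~\cite{JOS26} & $d^{O(d)}\bigl(\frac{r+\tau}{\varepsilon}\bigr)^{O(r+\tau)}$\\
\bottomrule
\end{tabular}
\caption{Parameter dependence. All running times have a further factor $|I|^{O(1)}$.}
\label{tab:results}
\end{table}

For explicitly listed integer generators with entries at most $\Delta$ in absolute value, exact optimization takes time $(m\Delta)^{O(m)}|I|^{O(1)}$~\cite{EW20,JR23}. Theorem~\ref{thm:main} extends this bound to arbitrary rational data, with $1/\varepsilon$ in place of $\Delta$. Solutions that violate the constraints by $\varepsilon\Delta$ were studied for explicit integer programs by Brinkop, Chen, Chen, Jansen, and Zhang~\cite{BCC26}, who obtained fixed-parameter algorithms in $m$ and $1/\varepsilon$. Kuhlmann, Oertel, and Weismantel~\cite{KOW24} bounded the support of approximate solutions when the generators span a simplicial cone or the whole space.

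\begin{remark}\label{rem:count}
If the optimum without a count bound is finite, the Uniform Multiplicity Bound of~\cite{JOS26} supplies a valid $N_{\max}$ of encoding length $2^{O(d)}|I|^{O(1)}$. Theorem~\ref{thm:main} then applies with the same running time. In one respect their exact algorithm is more general: it allows unboundedly many continuous coordinates in the global constraints, whereas here these count towards $m$.
\end{remark}

\subsection{Algorithmic Ideas}

Rounding all positions to a grid fails, because the rounding error is multiplied by the number of generators. We use grid points only as \emph{labels}, and leave the exact positions to a linear program.

A support bound splits a near-exact solution into two parts. The \emph{light} part has $(m/\varepsilon)^{O(1)}$ generators and is found by dynamic programming. In the \emph{heavy} part, every label that occurs at all occurs at least $R=(m/\varepsilon)^{O(1)}$ times. To find the heavy part, we may therefore delete every label to which the linear program cannot give weight $R$. After these deletions, some fractional solution puts large weight on a small set of labels that generates all the others. This weight is a reserve that absorbs rounding errors. We show that such a solution can be rounded whenever fewer than $2m$ particular linear forms take integer values on it. If they cannot be made integral while keeping the reserve, some integer combination of them has a short range, and we branch on its value as in Lenstra's algorithm~\cite{Len83}.

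Branching causes further deletions, and deletions change the linear forms. So the usual argument that the dimension drops in every step is not available. The key observation is that all these forms are spanned by integer-valued functions that are \emph{almost linear} on the surviving labels. This property is preserved under deletion, and a pigeonhole argument shows that fewer than $2m$ independent functions of this kind arise along an entire branch. The search tree thus has depth $O(m)$ and size $m^{O(m)}$.

\subsection{An Application: One Additional Bin}\label{sec:packing}

An instance of vector bin packing consists of a matrix $A\in\Q_{\ge0}^{r\times d}$ whose columns are the item sizes, a capacity vector $B\in\Q_{>0}^r$, and multiplicities $a\in\Z_{>0}^d$. Every item fits into an empty bin. We prove a statement stronger than Theorem~\ref{thm:packing}.

\begin{corollary}\label{cor:leftover}
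For rational $\varepsilon\in(0,1/2]$, one can pack all items into at most $\OPT$ bins, except for a set of total size at most $\varepsilon B$, in time $(d/\varepsilon)^{O(d)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
Let $U_j\ge1$ be the largest integer at most $a_j$ such that $U_j$ items of type $j$ fit into one bin. Apply Theorem~\ref{thm:main} with error $\varepsilon/d$ to
\[
P=\{x:0\le x\le U,\ Ax\le B\},\quad f=1,\quad \varphi(x)=(x_j/U_j)_{j},\quad Q=\{(a_j/U_j)_j\},
\]
with $N_{\max}=\sum_ja_j$. We obtain at most $\OPT$ feasible bins in which the number of items of type $j$ differs from $a_j$ by at most $\varepsilon U_j/d$. Delete surplus items. The missing items of each type have total size at most $(\varepsilon/d)B$.
\end{proof}

Theorem~\ref{thm:packing} follows by taking $\varepsilon=1/2$ and putting the missing items into a new bin.

\section{Preliminaries}

Norms without a subscript are $\ell_\infty$-norms. After clearing denominators, all generator costs are integers. Their absolute values are at most a computable number $f_{\max}$ of encoding length $|I|^{O(1)}$. We use three standard facts.

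\begin{itemize}
\item[(F1)] For rational polyhedra of known facet or vertex complexity, optimization and separation are polynomially equivalent. A linear program with implicitly given columns can be solved, including a primal solution, by polynomially many calls to a separation oracle for its dual~\cite[Theorem~6.4.9 and Lemma~6.5.15]{GLS88}.
\item[(F2)] The facet complexity and the vertex complexity of a rational polyhedron in $\R^n$ differ by a factor of at most $4n^2$~\cite[Theorem~10.2]{Sch86}.
\item[(F3)] Let $\Lambda$ be a rational lattice of rank $n$ with the Euclidean norm. Shortest and closest vectors can be computed deterministically in time $2^{O(n)}$ times a polynomial~\cite{MV13}. If all nonzero vectors of $\Lambda$ are longer than $1$, the dual lattice has $n$ linearly independent vectors of length at most $n$. If the covering radius of $\Lambda$ exceeds $1/2$, the dual lattice has a nonzero vector of length at most $n$~\cite{Ban93}.
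\end{itemize}

The algorithm accesses generators only through the next lemma.

\begin{lemma}[Pricing]\label{lem:pricing}
Given a rational box $C\subseteq\R^m$, a vector $c\in\Q^m$, and $\alpha\in\Q_{\ge0}$, one can find a generator minimizing $\alpha f(g)+\ip{c}{\varphi(g)}$ subject to $\varphi(g)\in C$, or report that none exists, in time $d^{O(d)}$ times a polynomial in the input and query lengths. The returned generator has encoding length polynomial in those of $I$ and $C$ alone.
\end{lemma}

\begin{proof}
Treat each type separately. The function
\[
\psi(x)=\alpha f^{(t)}(x)+\min\{\ip{c}{\varphi^{(t)}(x,u)}:(x,u)\in P^{(t)},\ \varphi^{(t)}(x,u)\in C\}
\]
is convex, and its domain is a polytope. At a rational point, linear programming and the gradient of $f^{(t)}$ give either a hyperplane separating the point from the domain, or the value and a subgradient of $\psi$. Hence every sublevel set of $\psi$ has a strong separation oracle. With such an oracle, an integer point of a bounded closed convex set can be found, if one exists, in time $d^{O(d)}$ times a polynomial~\cite[Theorem~7.1.1]{Dad12}. The values of $\psi$ at integer points have polynomial encoding length, so binary search finds an exact integer minimizer $x$. Take for $u$ an optimal vertex of the inner linear program.
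\end{proof}

We also need one step of Lenstra's algorithm, in the following form.

\begin{lemma}[Lenstra Step]\label{lem:lenstra}
Let $K\subseteq\R^p$ be a polytope of vertex complexity at most $L$, given by an optimization oracle, and let $z^0\in K$ be rational. In oracle time $2^{O(p)}$ times a polynomial, one can do one of the following:
\begin{enumerate}
\item[(a)] find an integer point in $(K+z^0)/2$;
\item[(b)] certify that the affine hull of $K$ has no integer point;
\item[(c)] find $v\in\Z^p$ of encoding length $(p+1)^{O(1)}L$ such that the interval $\{\ip{v}{z}:z\in K\}$ has positive length at most $(p+1)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute the affine hull of $K$ and a Hermite normal form of its equations. This gives outcome~(b), or an affine unimodular change of coordinates, of encoding length $(p+1)^{O(1)}L$, that makes $K$ full-dimensional in a coordinate subspace. If $K$ is now a point, we have outcome~(a).

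Otherwise compute a Euclidean norm in which $K$ contains a unit ball and lies in a ball of radius $(p+1)^{O(1)}$~\cite[Theorem~4.6.1]{GLS88}. Then $(K+z^0)/2$ contains a ball of radius $1/2$. If a lattice point closest to its centre lies in this ball, we have outcome~(a). If not, (F3) gives a nonzero dual vector of length at most $p$, along which $K$ has positive width at most $(p+1)^{O(1)}$. Since $K$ is full-dimensional, this width bound and Cramer's rule bound the encoding length of the vector by $(p+1)^{O(1)}L$. Undoing the change of coordinates gives outcome~(c).
\end{proof}

\section{The Algorithm}

Append to every position a coordinate equal to $1$, and restrict this coordinate to $[0,N_{\max}]$ in $Q$. We keep writing $m$ for the new dimension. Any representation within distance less than $1$ of $Q$ now satisfies the count bound. All numerical parameters are powers of
\[
M=\lceil C_0m^2/\varepsilon\rceil ,
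\]
where $C_0\ge12$ is an absolute constant. Two quantities below, $s_0$ and $|D|$, are $O(m\log M)$. We choose $C_0$ large enough that both are at most $M$. Put
\[
\delta=M^{-12},\qquad R=M^{13}.
\]

A \emph{label} is a point $\ell\in\delta\Z^m\cap[-1,1]^m$ whose box $\ell+[0,\delta]^m$ contains the position of some generator. There are $M^{O(m)}$ labels, and all are nonzero because of the appended coordinate. Let $X_\ell$ be the finite set of generators that have their position in this box and obey the length bound of Lemma~\ref{lem:pricing}. We treat the sets $X_\ell$ as disjoint, so each of their elements $g$ has a unique label $\ell(g)$.

For every generator with position in the box of $\ell$, some convex combination of elements of $X_\ell$ has the same position and no larger cost. Otherwise a separating hyperplane would give a query for which no element of $X_\ell$ is optimal, contradicting Lemma~\ref{lem:pricing}.

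For a set $Y$ of labels, a \emph{fractional representation on $Y$} is a vector $\xi\ge0$ indexed by $\bigcup_{\ell\in Y}X_\ell$. We define $f(\xi)$ and $\varphi(\xi)$ by linearity. The \emph{weight} of a label is $\mu_\ell(\xi)=\sum_{g\in X_\ell}\xi_g$. For a scalar or vector function $h$ on $Y$, we write $h(\xi)=\sum_{\ell\in Y}\mu_\ell(\xi)h(\ell)$.

\subsection{Bounding the Number of Almost Linear Functions}

Call $h:Y\to\Z$ \emph{almost linear on $Y$} if there is $\chi\in\R^m$ with
\[
\|\chi\|\le M^4\qquad\text{and}\qquad|h(\ell)-\ip{\chi}{\ell}|\le M^{-6}\quad\text{for all }\ell\in Y .
\]
A smaller set of labels can have new almost linear functions. The next lemma limits how often this happens.

\begin{lemma}[Chain Bound]\label{lem:chain}
Let $Y_1\supseteq\dots\supseteq Y_{2m}$ be sets of labels, and let $h_i$ be almost linear on $Y_i$. Then some $h_j$ is a linear combination of the restrictions of $h_1,\dots,h_{j-1}$ to $Y_j$.
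\end{lemma}

\begin{proof}
Let $\chi_i$ be the vector belonging to $h_i$. The $(M^5+1)^{2m}$ sums $\sum_iq_i\chi_i$ with $q\in\{0,\dots,M^5\}^{2m}$ have norm at most $2mM^9$. They are covered by
\[
(8m^2M^9+1)^m\le(M^{10}+1)^m<(M^5+1)^{2m}
\]
cubes of side length $1/(2m)$. Subtracting two sums in the same cube gives a nonzero $q\in\Z^{2m}$ with $\|q\|\le M^5$ and $\|\sum_iq_i\chi_i\|\le1/(2m)$. Let $j$ be the last index with $q_j\ne0$. For $\ell\in Y_j$,
\[
\Bigl|\sum_{i\le j}q_ih_i(\ell)\Bigr|\le\frac12+2m\cdot M^5\cdot M^{-6}<1 .
\]
The sum is an integer, so it vanishes.
\end{proof}

\subsection{Reconstructing Generators from a Fractional Representation}

We next show that, in the presence of a reserve, almost linear functions are the only obstruction to rounding.

\begin{lemma}[Rounding]\label{lem:round}
Given a nonempty set $Y$ of labels, one can compute in time $M^{O(m)}$ a set $D\subseteq Y$ with $1\le|D|\le M$ and a map $G:Y\to\Z^p$ with $p<2m$ that have the following properties.
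\begin{enumerate}
\item Each coordinate of $G$ is a linear combination of almost linear functions on $Y$.
\item Let $\xi$ be a rational fractional representation on $Y$ with $G(\xi)\in\Z^p$ and $\mu_b(\xi)\ge M^{12}/2$ for all $b\in D$. In time polynomial in $M$, $|I|$, and the length of $\xi$, one can compute a representation $\lambda$ with at most $2M$ distinct generators such that
\[
f(\lambda)\le f(\xi)\qquad\text{and}\qquad\|\varphi(\lambda)-\varphi(\xi)\|\le3/M .
\]
\end{enumerate}
The values of $G$ have encoding length $M^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{The set $D$.} Greedily choose a maximal subset $D\subseteq Y$ whose subset sums are pairwise distinct. Such \emph{dissociated} sets are a standard tool of additive combinatorics~\cite{TV06}. With $n=|D|$, counting subset sums gives $2^n\le(2nM^{12}+1)^m$. Hence $n=O(m\log M)$, and $n\le M$. We also write $D$ for the matrix with these labels as columns. By maximality, every $\ell\in Y$ can be written as
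\[
\ell=D\kappa(\ell),\qquad\kappa(\ell)\in\{-1,0,1\}^D ,
\]
where we take the unit vector $\kappa(b)=e_b$ for $b\in D$. Trying all $3^n$ sign vectors for each label computes $D$ and $\kappa$ in time $M^{O(m)}$.

\emph{The map $G$.} Equip $\R^D$ with the Euclidean norm
\[
\|r\|_D=\bigl\|(M^{-8}r,\ M^3Dr)\bigr\|_2 .
\]
Start with the subspace $V=\{0\}$. While some $r\in\Z^D\setminus V$ has distance at most $1$ from $V$ in this norm, add it to a basis of $V$. Each step is a shortest vector computation in a projected lattice. By subtracting integer multiples of the earlier basis vectors, we make the Gram--Schmidt coefficients of each new vector at most $1/2$ in absolute value. The final basis $r_1,\dots,r_{n-p}\in\Z^D$ of $V$ then satisfies $\|r_i\|_D\le\sqrt n$, and therefore
\begin{equation}\label{eq:short}
\|r_i\|_1\le M^9,\qquad\|Dr_i\|\le M^{-2}.
\end{equation}
Let $V^\perp$ be the orthogonal complement of $V$ for the standard inner product. Let the rows of $W\in\Z^{p\times D}$ be a basis of the lattice $\Z^D\cap V^\perp$, of encoding length $M^{O(1)}$. Then $\ker W=V$. Moreover $W\Z^D=\Z^p$, because the rows of $W$ extend to a basis of $\Z^D$. Define
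\[
G(\ell)=W\kappa(\ell).
\]

\emph{Property 1.} In the quotient norm on $\R^D/V$, all nonzero vectors in the image of $\Z^D$ are longer than $1$. The dual of this lattice is $\Z^D\cap V^\perp$. By (F3), $V^\perp$ has a basis of integer vectors $w$ of dual norm at most $n$. By the definition of $\|\cdot\|_D$, each of them has the form
\[
w=M^{-8}\sigma+M^3D^\top\chi'\qquad\text{with }\|(\sigma,\chi')\|_2\le n .
\]
Put $\chi=M^3\chi'$. Then $\|\chi\|\le M^4$, and for every $\ell\in Y$,
\[
|\ip{w}{\kappa(\ell)}-\ip{\chi}{\ell}|=M^{-8}|\ip{\sigma}{\kappa(\ell)}|\le M^{-6}.
\]
So the $p$ functions $\ell\mapsto\ip{w}{\kappa(\ell)}$ are almost linear, and their span contains the coordinates of $G$. They are linearly independent because $\kappa(b)=e_b$. Lemma~\ref{lem:chain}, with all sets equal to $Y$, gives $p<2m$.

\emph{Property 2.} By Carath\'eodory's theorem for cones, we may assume that $\xi$ has at most $m+1+p+n\le2M$ nonzero entries, without changing $\varphi(\xi)$, $f(\xi)$, $G(\xi)$, or the weights of the labels in $D$. For each $b\in D$, choose an \emph{anchor} $g_b\in X_b$ with $\xi_{g_b}\ge M^{11}/4$. We round in two phases. In every step we may round either up or down. The two choices change the cost in opposite directions, and we take one that does not increase it.

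In the first phase, consider each generator $g$ in the support that is not an anchor. Move $\xi$ along
\[
e_g-\sum_{b\in D}\kappa_b(\ell(g))\,e_{g_b}
\]
until $\xi_g$ reaches its floor or its ceiling. This preserves $G(\xi)$. The labels cancel exactly in this direction, so $\varphi(\xi)$ changes by at most $(n+1)\delta$. The whole phase changes $\varphi(\xi)$ by at most $4M^2\delta\le1/M$ and each anchor coefficient by at most $2M$.

Let $\omega\in\Q^D$ be the vector of anchor coefficients after this phase. All other coefficients are integers and $G(\xi)\in\Z^p$, so $W\omega\in\Z^p$. Hence we can compute a decomposition
\[
\omega=\omega^0+\sum_i\theta_ir_i,\qquad\omega^0\in\Z^D,\quad\theta_i\in\Q .
\]
In the second phase, round each $\theta_i$ to its floor or its ceiling. By~\eqref{eq:short}, one such step changes $\varphi(\xi)$ by at most $\|Dr_i\|+\delta\|r_i\|_1\le2M^{-2}$. The whole phase changes $\varphi(\xi)$ by at most $2/M$ and each anchor coefficient by at most $M^{10}$. All coefficients are now integers. They are nonnegative because $M^{11}/4\ge M^{10}+2M$.
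\end{proof}

\subsection{Finding the Heavy Part by Branching}

Call a fractional representation \emph{heavy} if the weight of every label is either zero or an integer at least $R$.

\begin{proposition}[Heavy Part]\label{prop:heavy}
Let $y\in\Q^m$ and $\gamma\in\Z$ have encoding length $(M+|I|)^{O(1)}$, and put $Q'=Q-y+[-2/M,2/M]^m$. There is an algorithm with running time $M^{O(m)}d^{O(d)}|I|^{O(1)}$ that either fails or returns a representation $\lambda$ with at most $2M$ distinct generators, $f(\lambda)\le\gamma$, and $\varphi(\lambda)$ within distance $3/M$ of $Q'$. It does not fail if some heavy $\xi^\star$ satisfies $\varphi(\xi^\star)\in Q'$ and $f(\xi^\star)\le\gamma$.
\end{proposition}

\begin{proof}
A node of the search consists of a set $Y$ of labels and a list $\cE$ of equations $h(\xi)=\beta$, each with $h$ integer-valued on $Y$. Let $\cP$ be the set of fractional representations $\xi$ on $Y$ that satisfy $\varphi(\xi)\in Q'$, $f(\xi)\le\gamma$, and all equations in $\cE$. It is a polytope because $Q'$ bounds the appended coordinate. The root has all labels and no equations. A node is processed as follows.

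\begin{enumerate}
\item While $\cP\ne\emptyset$ and some $\ell\in Y$ has $\max_{\xi\in\cP}\mu_\ell(\xi)<R$, delete $\ell$ from $Y$ and update $\cP$. If $\cP=\emptyset$, abandon the node. Otherwise, if $Y=\emptyset$, return the empty representation and stop.
\item Compute $D$ and $G$ for $Y$ by Lemma~\ref{lem:round}. For each $b\in D$, find a point of $\cP$ with $\mu_b\ge R$. Let $\xi^0\in\cP$ be the average of these points.
\item Apply Lemma~\ref{lem:lenstra} to $K=G(\cP)$ and $z^0=G(\xi^0)$.
\begin{enumerate}
\item[(a)] Given an integer point $z$, find $\xi\in\cP$ with $G(\xi)=2z-z^0$. Round $(\xi+\xi^0)/2$ by Lemma~\ref{lem:round}, return the result, and stop.
\item[(b)] If the affine hull of $K$ has no integer point, abandon the node.
\item[(c)] Given a direction $v$, put $h(\ell)=\ip{v}{G(\ell)}$. For every integer $\beta\in h(\cP)$, create a child with the current set $Y$ and the additional equation $h(\xi)=\beta$.
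\end{enumerate}
\end{enumerate}
The algorithm fails if it exhausts the tree without returning a representation.

\emph{Soundness.} In case~(a), the point $(\xi+\xi^0)/2$ lies in $\cP$ and has the integer image $z$ under $G$. Every label of $D$ has weight at least $R/(2|D|)\ge M^{12}/2$ in it. So Lemma~\ref{lem:round} applies and gives the required output. In Step~1, the empty representation is returned only if it lies in $\cP$.

\emph{Completeness.} Suppose $\xi^\star\in\cP$ on entering a node, as is the case at the root. A label deleted in Step~1 has weight less than $R$ in $\xi^\star$, hence weight zero. So $\xi^\star$ remains in $\cP$. Its label weights are integers, so $G(\xi^\star)$ is an integer point of $K$. This excludes case~(b), and in case~(c) it shows that one child contains $\xi^\star$. A node containing $\xi^\star$ is therefore never abandoned, and the algorithm succeeds provided that the tree is finite.

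\emph{Depth.} Consider $J$ nodes on one root-to-leaf path at which case~(c) occurs. Let $Y_1\supseteq\dots\supseteq Y_J$ and $\cP_1\supseteq\dots\supseteq\cP_J$ be their label sets and polytopes after Step~1, and let $h_1,\dots,h_J$ be their branching functions. For the analysis, build a list of functions as follows. For $j=1,\dots,J$ in turn, keep appending almost linear functions on $Y_j$ that are not spanned by the restrictions to $Y_j$ of the functions already listed, until there are none. By Lemma~\ref{lem:chain}, the final list has fewer than $2m$ members. Extend them by zero to all labels, and combine them into one vector-valued map $H$.

By Property~1 of Lemma~\ref{lem:round}, $h_j$ agrees on $Y_j$ with a linear combination of the coordinates of $H$. Thus $h_j(\xi)$ is a linear function of $H(\xi)$ for $\xi\in\cP_j$. It is not constant on $\cP_j$, by Lemma~\ref{lem:lenstra}(c), but for $j<J$ it is constant on $\cP_{j+1}$. Consequently
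\[
2m>\dim H(\cP_1)>\dots>\dim H(\cP_J)\ge1 ,
\]
and $J<2m$. Every node has $m^{O(1)}$ children, so the tree has $m^{O(m)}$ nodes.

\emph{Encoding lengths.} At a given node, let $L$ bound the encoding lengths of $y$, $\gamma$, $M$, each inequality of $Q$, each pair $(\varphi(g),f(g))$, each value of $G$, and each value and right-hand side in $\cE$. Consider the cone generated by the vectors
\[
\bigl(\varphi(g),\ f(g),\ (h(\ell(g)))_{h\in\cE},\ G(\ell(g))\bigr),\qquad g\in\textstyle\bigcup_{\ell\in Y}X_\ell .
\]
It lies in dimension $O(m)$. We obtain $K$ from it by imposing the constraints of $\cP$ and projecting to the last $p$ coordinates. By (F2), $K$ has vertex complexity $m^{O(1)}L$. By Lemma~\ref{lem:lenstra}(c), the values and right-hand side of a new equation have length $m^{O(1)}L$ as well. Since the depth is less than $2m$, we have $L\le m^{O(m)}(M+|I|)^{O(1)}$ throughout.

\emph{Running time.} All operations on $\cP$, including the optimization oracle for $K$, are linear programs whose objective and additional equations depend only on labels. We express $\varphi(\xi)\in Q'$ using $m$ extra variables for the box. To separate over the dual, call Lemma~\ref{lem:pricing} once for the box of each label in $Y$. The multiplier $\alpha$ of the cost row is nonnegative, as required. By (F1), each linear program takes time $M^{O(m)}d^{O(d)}|I|^{O(1)}$. A node needs $M^{O(m)}$ of them, and the claimed bound follows.
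\end{proof}

\subsection{Bounding the Support}

The next lemma adapts the exchange step of Jansen, Ohnesorge, and Pirotton~\cite[Section~3.1]{JOP26b}. They repair the error of an exchange by repacking bins. For general generators we instead make the error small by a finer pigeonhole argument, and we choose the direction of the exchange according to its cost.

\begin{lemma}[Support Bound]\label{lem:support}
There is $s_0=O(m\log M)$ such that every representation $\lambda$ can be replaced by a representation $\lambda'$ on at most $s_0$ of its generators with
\[
f(\lambda')\le f(\lambda)\qquad\text{and}\qquad\|\varphi(\lambda')-\varphi(\lambda)\|\le1/M .
\]
If $\lambda$ consists of $s$ distinct rational generators, then $\lambda'$ can be computed in time $(sM)^{O(m)}$ times a polynomial.
\end{lemma}

\begin{proof}
Let $t(s)$ be the least even integer $t$ with $\binom{t}{t/2}>\bigl((2s+1)\,mMs^2\bigr)^m$. Then $t(s)=O(m\log(sM))$, so there is $s_0=O(m\log M)$ with $s\ge m+t(s)$ for all $s>s_0$. We show that a support of size $s>s_0$ can be made smaller, at no extra cost, with error at most $1/(Ms^2)$. The lemma follows because $\sum_{s\ge2}s^{-2}<1$.

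Let the generators be $g_1,\dots,g_s$, with multiplicities $\lambda_i\ge1$, and put $v_i=\lambda_i\varphi(g_i)$. Number them so that $v_1,\dots,v_\rho$ is a basis of their span with maximum volume. Then $\rho\le m$, and by Cramer's rule every $v_i$ has coordinates in $[-1,1]$ in this basis. Fix $t(s)$ indices larger than $\rho$. For a set $S$ containing half of them, let $c(S)\in[-s,s]^\rho$ be the coordinate vector of $\sum_{i\in S}v_i$. By the choice of $t(s)$, there are two such sets $S\ne S'$ for which, for every $j\le\rho$,
\begin{itemize}
\item $\lfloor c_j(S)\rfloor=\lfloor c_j(S')\rfloor$, and
\item the fractional parts of $\lambda_jc_j(S)$ and $\lambda_jc_j(S')$ differ by at most $1/(mMs^2)$.
\end{itemize}
Define $\pi\in\Z^s$ by $\pi_i=-\lambda_i$ on $S\setminus S'$, by $\pi_i=\lambda_i$ on $S'\setminus S$, by
\[
\pi_j=\lfloor\lambda_jc_j(S)\rfloor-\lfloor\lambda_jc_j(S')\rfloor\qquad(j\le\rho),
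\]
and by zero elsewhere. The first condition gives $|\pi_j|\le\lambda_j$, so $\lambda+\pi$ and $\lambda-\pi$ are both representations. Both have smaller support than $\lambda$, since $S\setminus S'$ and $S'\setminus S$ are nonempty. One of them costs at most $f(\lambda)$. Finally,
\[
\sum_{i=1}^s\pi_i\varphi(g_i)=\sum_{j\le\rho}\bigl(\pi_j-\lambda_jc_j(S)+\lambda_jc_j(S')\bigr)\varphi(g_j)
\]
has norm at most $1/(Ms^2)$ by the second condition. The basis and the two sets can be found by enumeration within the stated time.
\end{proof}

\subsection{Adding the Light Part and Finding the Optimal Cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first build a table of candidate light parts. For each point $a\in M^{-15}\Z^m\cap[-1,1]^m$, use Lemma~\ref{lem:pricing} to find a cheapest generator with position in $a+[0,M^{-15}]^m$, if there is one. For every $j\le M^{14}$ and every sum of $j$ such grid points, dynamic programming over $j$ finds a cheapest multiset of $j$ of these generators whose grid points have that sum. The table has $M^{O(m)}$ entries. For every representation with at most $M^{14}$ generators in total, some entry has no larger cost and has its position within distance $M^{14}\cdot M^{-15}=1/M$.

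Fix an integer budget $\gamma$. For each entry $\nu$ of the table, run Proposition~\ref{prop:heavy} with $y=\varphi(\nu)$ and budget $\gamma-f(\nu)$. If some run returns $\lambda$, apply Lemma~\ref{lem:support} to $\lambda+\nu$, which has at most $M^{14}+2M$ distinct generators, and call $\gamma$ \emph{successful}. The resulting representation has at most $s_0$ distinct generators and cost at most $\gamma$. Its distance from $Q$ is at most $(2+3+1)/M\le\varepsilon$, so it also satisfies the count bound.

Every integer $\gamma\ge\OPT$ is successful. To see this, apply Lemma~\ref{lem:support} to an optimal solution. Write the result as $\lambda^{\mathrm{light}}+\lambda^{\mathrm{heavy}}$, where the first part contains the generators of multiplicity less than $R$. Then $|\lambda^{\mathrm{light}}|\le s_0R\le M^{14}$. Let $\nu$ be the table entry for $\lambda^{\mathrm{light}}$. Then
\[
\varphi(\lambda^{\mathrm{heavy}})\in Q-\varphi(\nu)+[-2/M,2/M]^m,\qquad f(\lambda^{\mathrm{heavy}})\le\gamma-f(\nu).
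\]
For each distinct generator of $\lambda^{\mathrm{heavy}}$, choose a label $\ell$ whose box contains its position. Replace the generator by a convex combination of elements of $X_\ell$ with the same position and no larger cost. This gives a heavy fractional representation satisfying the same two conditions, so the run for $\nu$ does not fail.

Put $\Gamma=N_{\max}f_{\max}$. If $\Gamma$ is not successful, the instance is infeasible. The budget $-\Gamma-1$ is never successful. Otherwise, therefore, bisection finds a successful $\gamma$ such that $\gamma-1$ is not successful. Then $\gamma-1<\OPT$, and $\gamma\le\OPT$ because costs are integers. The representation found for $\gamma$ is an $\varepsilon$-solution. There are $|I|^{O(1)}$ bisection steps, and $M^{O(m)}=(m/\varepsilon)^{O(m)}$, which gives the running time.
\end{proof}

\section{Declaration of Generative AI Use}

The results and the text of this paper were produced by an AI model.

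\appendix

\section{Applications}\label{app:applications}

Throughout, $\varepsilon\in(0,1/2]$ is rational. If a coordinate of the position is always an integer and $Q$ prescribes an integer value for it, then an $\varepsilon$-solution meets that value exactly.

\subsection{Exact Packings with Free Space}

The additional bin is unnecessary as soon as one bin of one optimal packing has some free space.

\begin{corollary}
Suppose that a vector bin packing instance has a packing into $N$ bins in which some bin has load at most $(1-\varepsilon)B$. Then a packing of all items into at most $N$ bins can be found in time $(d/\varepsilon)^{O(d)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
In the proof of Corollary~\ref{cor:leftover}, add a second generator type with capacity $(1-\varepsilon)B$. Add a coordinate that is $1$ on this type and $0$ on the first, and require its total to be $1$. The output has at most $N$ bins, exactly one of which has the second type. The missing items fit into that bin.
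\end{proof}

\subsection{Cutting Stock with Many Stock Lengths}

Suppose that rolls of lengths $B_1\ge\dots\ge B_\tau$ are available in unlimited supply at nonnegative prices $c_1,\dots,c_\tau$. When $\tau$ is part of the input, minimizing the total price is NP-hard already for eight item types~\cite[Theorem~4.17]{KZ25}.

\begin{corollary}
A solution of price at most $\OPT+c_1$ can be found in time $2^{O(d\log d)}|I|^{O(1)}$, for every $\tau$.
\end{corollary}

\begin{proof}
Use one generator type of cost $c_t$ for each stock length, and define $U_j$ in the proof of Corollary~\ref{cor:leftover} with respect to $B_1$. We still have $m=d$. The missing items fit on one roll of length $B_1$.
\end{proof}

\subsection{Huge $n$-Fold Optimization}

Consider the huge $n$-fold programs of~\cite{JOS26}. There are $\tau$ brick types with prescribed binary multiplicities and $r$ linking rows. Each brick is a point of $P^{(t)}\cap(\Z^d\times\R^k)$ with convex cost $f^{(t)}$. Let $\Delta_i>0$ bound the absolute contribution of a single brick to row $i$.

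\begin{corollary}
In time $d^{O(d)}((r+\tau)/\varepsilon)^{O(r+\tau)}|I|^{O(1)}$, one can certify infeasibility or find bricks of total cost at most $\OPT$ that satisfy all local constraints and multiplicities exactly and violate row $i$ by at most $\varepsilon\Delta_i$.
\end{corollary}

\begin{proof}
Let the position of a brick consist of its $r$ contributions, divided by the numbers $\Delta_i$, followed by the unit vector of its type. Apply Theorem~\ref{thm:main} with $m=r+\tau$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Knop, Pilipczuk, and Wrochna~\cite{KPW20} proved the following under the ETH. No algorithm decides in time $2^{o(n\log n)}$ whether $Ax=b$ has a nonnegative integer solution, where $A$ is a $0/1$-matrix with $n$ rows and $O(n\log n)$ columns, $b\in\Z_{\ge0}^n$, and $\|b\|=O(n\log n)$. Fix such a system with $n\ge2$, add a zero column, and put $N=\|b\|_1$. If the system is solvable, it has a solution using exactly $N$ columns, counted with multiplicity.

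\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Start with $[0,1]^n$. For each $v\in\{0,1\}^n$ that is not a column of $A$, add the inequality $\sum_{i:v_i=0}x_i+\sum_{i:v_i=1}(1-x_i)\ge1$. The integer points of the resulting polytope are the columns of $A$, and its encoding length is $2^{O(n)}$. Take $Q=\{b\}$ and $N_{\max}=N$. A sum of columns within distance $1/2$ of $b$ equals $b$, so the algorithm would decide the system in time $2^{o(n\log n)}$.

\emph{Part 2.} Split the rows into $m\le n$ groups of at most $\lceil n/m\rceil$ rows. Merge each group into one row by reading its entries as digits in base $N+1$. Sums of at most $N$ columns cause no carries, so the new system is equivalent to the old one under the count bound $N_{\max}=N$. Its matrix entries are less than $\Delta=(N+1)^{\lceil n/m\rceil}=2^{O((n/m)\log n)}$. Divide the system by $\Delta$ and take $\varepsilon=1/(2\Delta)$. Every $\varepsilon$-solution is exact. If $m$ tends to infinity so slowly that $F(m)\le n$, the running time is $2^{o(n\log n)}$.

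\emph{Part 3.} Replace each column $v$ by $(v,\mathbf 1-v)$, viewed as a set of $n$ out of $2n$ item types. Use the multiplicities $(b,N\mathbf 1-b)$. Allow a bin to hold a single item or any subset of one such set. There are $nN$ items, and a bin holds $n$ of them only if it is a full column. Thus exactly $N$ bins are needed if the system is solvable, and at least $N+1$ otherwise.

Take $c+1$ copies of this instance on disjoint item types, and forbid bins that mix copies. The optimum is now either $(c+1)N$ or at least $(c+1)N+c+1$. The allowed bins are closed under taking subsets. They are therefore described by the resource constraints $x_i\le1$ for each type and $\sum_{i\in S}x_i\le|S|-1$ for each forbidden set $S$. We have $d\le2(c+1)n$ and $|I|=2^{O(n)}$, and a packing into $\OPT+c$ bins distinguishes the two cases.

\emph{Part 4.} By the sparsification lemma~\cite{IPZ01} and the standard reduction, the ETH excludes a $2^{o(n)}|I|^{O(1)}$-time algorithm for Partition with $n$ numbers. Let $p_1,\dots,p_n$ be positive integers with sum $2T$, and put $H=2nT+1$. For $i\in[n]$ and $\sigma\in\{0,1\}$, define item sizes and a capacity by
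\[
s_{i,\sigma}=\sigma p_i+H\bigl((n+1)^{i-1}+(n+1)^n\bigr),\qquad
B=T+H\Bigl(\sum_{i=1}^n(n+1)^{i-1}+n(n+1)^n\Bigr).
\]
Since $B<H(n+1)^{n+1}$, a bin holds at most $n$ items, and their sum causes no carries. So a bin is full exactly when it has one item for every $i$ and the items with $\sigma=1$ satisfy $\sum p_i=T$.

Give each of the $d=2n$ types multiplicity $cB$. The total size is $2cB^2$. If a partition exists, its two sides yield a packing into $2cB$ full bins. Otherwise every bin has load at most $B-1$, and at least $2cB^2/(B-1)>2cB+c$ bins are needed. A packing into $\OPT+c$ bins therefore decides the Partition instance.
\end{proof}

\end{document}
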